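# Short Proofs of Two Theorems of Matúš on Semigraphoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš proved that a semigraphoid with $r$ generators over a finite set arises by expansion from a pure minor of an $r$-canonical semigraphoid, and that for $r\leqslant 2$ it has a linear representation over every field. Both theorems receive short, self-contained proofs. The first is deduced from Studený's product of triples. The second is proved without the first and without a list of dominators, using vectors placed on a circuit or on a path with at most three vertices.

*Mathematics Subject Classification.* Primary 68T30; Secondary 05B35.

*Keywords:* Semigraphoid, Conditional independence, Generator, Expansion, Linear representation.

## 1. Introduction

Semigraphoids are systems of statements '$I$ and $J$ are independent given $K$' that are closed under the simplest rules of conditional independence, see [6]. Every finite family of random variables, or of subspaces of a linear space, determines a semigraphoid, but not every semigraphoid arises in this way [7]. Studený [8, 9] showed that those generated by two statements do come from random variables. A Gaussian analogue is due to Boege [2].

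The paper [5] of Matúš has two main results. Its Theorem 1 reduces the semigraphoids with $r$ generators to canonical ones, and its Theorem 2 strengthens Studený's theorem to linear representability over an arbitrary field. The known proofs are long. Studený's argument uses ten constructions of distributions to exclude about sixty situations, see [8]. In [5], the reduction rests on a case analysis showing that expansions preserve semigraphoids. The representation theorem then needs this reduction, a computation of a semigraphoid over twelve elements, and the preservation of linearity by direct sums, duals, majors, parallel extensions, factors and expansions.

This paper proves both theorems of [5] in full, starting from the definitions. Section 2 fixes the notation. Section 3 recalls, with a proof, Studený's description of generated semigraphoids through a product of triples. This product commutes with preimages, which yields Theorem 1 in Section 4.

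The last two sections do not depend on Sections 3 and 4. Section 5 attaches subspaces to a labelled path and shows how to read independences off the path. Theorem 2 is proved in Section 6. The simplification there comes from fixing a single statement and asking which elements keep it out of each generator. Only two cases arise. Borrowed ideas are credited where they occur and in the remarks.

## 2. Basic definitions and facts

The terminology follows [5]. All ground sets are finite, juxtaposition of sets means union, and an element stands also for its singleton. Let $\mathcal R(N)$ consist of the couples $(ij|K)$ where $ij$ is a two-element subset of $N$ and $K\subseteq N-ij$. A set $\mathcal L\subseteq\mathcal R(N)$ is a *semigraphoid* over $N$ if

$$\{(ik|L),(ij|kL)\}\subseteq\mathcal L\ \Longrightarrow\ \{(ij|L),(ik|jL)\}\subseteq\mathcal L \tag{1}$$

for all distinct $i,j,k\in N$ and $L\subseteq N-ijk$. The converse implication follows by exchanging $j$ and $k$.

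A *triple* $g=(I_g,J_g|K_g)$ consists of three disjoint, possibly empty, subsets of $N$. Its *support* is $S_g=I_gJ_gK_g$, its *transpose* is $(J_g,I_g|K_g)$, and

$$g_\star=\{(ij|L)\in\mathcal R(N)\,;\ i\in I_g,\ j\in J_g,\ K_g\subseteq L\subseteq S_g\}.$$

Transposition does not change $g_\star$. The triple $g$ *holds* in $\mathcal L$ if $g_\star\subseteq\mathcal L$. The smallest semigraphoid in which $g_1,\dots,g_r$ hold is *generated* by these triples, and is said to have $r$ *generators*.

A triple $g$ is *dominated* by $h$, in symbols $g\preceq h$, if $I_g\subseteq I_h$, $J_g\subseteq J_h$ and $K_h\subseteq K_g\subseteq S_h$. In this case $g_\star\subseteq h_\star$. A couple $(ij|L)$ lies in $h_\star$ exactly when $(i,j|L)$ is dominated by $h$ or by its transpose.

The following contraction rule is standard, cf. [3, Lemma 3].

**Lemma 1.** *If $(I,J|K)$ and $(I,J'|JK)$ hold in a semigraphoid $\mathcal L$ then so does $(I,JJ'|K)$.*

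*Proof.* Let $(ij|L)\in(I,JJ'|K)_\star$ with $i\in I$, and put $L_0=L-JJ'$. Call an ordering $z_1,\dots,z_n$ of $JJ'$ good if $(iz_p|L_0z_1\dots z_{p-1})\in\mathcal L$ for all $p$. An ordering that lists $J$ first is good by assumption. By (1), exchanging two neighbours preserves goodness, so all orderings are good. One that begins with the elements of $L-L_0$, followed by $j$, gives $(ij|L)\in\mathcal L$. $\square$

## 3. Products of triples

The operation below and its use for computing closures are due to Studený [10], see also [8, Lemma 3] and [1, 11].

**Definition 1.** Two triples $g,h$ are *sticky* if $K_g\subseteq S_h$ and $K_h\subseteq S_g$. Their *product* is then the triple $g\circ h=(X,Y|Z)$ where

$$X=I_g\cap I_h,\qquad Y=(J_g\cap S_h)\cup(J_h-K_g),\qquad Z=K_g\cup(I_g\cap K_h).$$

Splitting $S_g$ into $I_g$, $J_g$ and $K_g$ gives the second of the inclusions

$$K_{g\circ h}\subseteq K_gK_h,\qquad S_g\cap S_h\subseteq S_{g\circ h}, \tag{2}$$

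and the first is evident. Let $\langle g_1,\dots,g_r\rangle$ be the smallest set of triples that contains $g_1,\dots,g_r$ and is closed under transposition and under products of sticky pairs.

**Lemma 2.** *The semigraphoid generated by $g_1,\dots,g_r$ is the union of the sets $g_\star$ over $g\in\langle g_1,\dots,g_r\rangle$.*

*Proof.* For sticky $g,h$, with $X,Y,Z$ as above and $W=J_g\cap S_h$, one has

$$(X,W|Z)\preceq g\qquad\text{and}\qquad (X,Y-W\,|\,WZ)\preceq h,$$

the latter because stickiness gives $K_h\subseteq WZ\subseteq S_h$. By Lemma 1, $g\circ h$ holds in each semigraphoid in which $g$ and $h$ hold. Thus the union lies in the generated semigraphoid, and it remains to verify (1) for the union.

Let $(i,k|L)\preceq g$ and $(i,j|kL)\preceq h$ with $g,h\in\langle g_1,\dots,g_r\rangle$. Then $K_gK_h\subseteq kL\subseteq S_g\cap S_h$, so $g,h$ are sticky. Further, $i\in X$, $k\in J_g\cap S_h$ and $j\in J_h-K_g$. Since $K_g\subseteq L$ and $k\notin I_g$, one has $Z\subseteq L$, while $L\subseteq XYZ$ by (2). Hence $(i,jk|L)\preceq g\circ h$, and $(g\circ h)_\star$ contains $(ij|L)$ and $(ik|jL)$. $\square$

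## 4. Canonical semigraphoids

Three notions from [5] enter the first theorem. If $\mathcal C$ is a semigraphoid over $N$ and $L,U$ are disjoint subsets of $N$ then

$$\mathcal P=\{(ij|K)\in\mathcal R(L)\,;\ (ij|KU)\in\mathcal C\} \tag{3}$$

is a *minor* of $\mathcal C$ over $L$. It is *pure* if $(ij|K\cap L)\in\mathcal P$ whenever $(ij|K)\in\mathcal C$ and $ij\subseteq L$.

Preimages of triples are taken componentwise. The *expansion* of $\mathcal P\subseteq\mathcal R(L)$ along a surjection $f\colon M\to L$ is the union $\mathcal P^f$ of the sets $(f^{-1}g)_\star$ over all triples $g$ over $L$ that hold in $\mathcal P$. In [5], $L$ is identified with the set of fibres of $f$, and $f^{-1}$ is written $\rho$.

**Definition 2.** Let $O=\{+,-,\blacksquare,\cdot\}$, $r\geqslant1$, and let $N\subseteq O^r$ contain $P_r=\{+,-,\blacksquare\}^r\cup\{+,-,\cdot\}^r$. For $1\leqslant t\leqslant r$, let $c_t$ be the triple whose three components consist of the elements of $N$ with $t$-th coordinate $+$, $-$ and $\blacksquare$, respectively. The semigraphoid over $N$ generated by $c_1,\dots,c_r$ is *$r$-canonical*.

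A semigraphoid with no generators is empty, and counts in [5] as an expansion of the empty, $0$-canonical, semigraphoid. Only $r\geqslant1$ therefore needs an argument.

**Theorem 1** (Matúš). *If a semigraphoid $\mathcal K$ over $M$ has $r$ generators then some $r$-canonical semigraphoid has a pure minor that expands to $\mathcal K$.*

*Proof.* Let $g_1,\dots,g_r$ generate $\mathcal K$. Define $f\colon M\to O^r$ by letting the $t$-th coordinate of $f(m)$ be $+$, $-$, $\blacksquare$ or $\cdot$ according as $m$ lies in $I_{g_t}$, $J_{g_t}$, $K_{g_t}$ or in none of them. Put

$$L=f(M),\qquad N=L\cup P_r,\qquad U=\{+,-,\blacksquare\}^r-L .$$

Let $\mathcal C$ be the $r$-canonical semigraphoid over $N$, let $\mathcal P$ be its minor (3), and let $G=\langle c_1,\dots,c_r\rangle$. Note that $f^{-1}c_t=g_t$.

Every $g\in G$ satisfies

$$K_g-L\subseteq U\subseteq S_g . \tag{4}$$

Indeed, this is true for each $c_t$ by the choice of $N$ and $U$, and it passes to transposes and, by (2), to products.

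By (4), $K_g-S_h\subseteq L=f(M)$ for $g,h\in G$. Hence $g,h$ are sticky if and only if $f^{-1}g,f^{-1}h$ are sticky. The product is built by Boolean operations, so in this case $f^{-1}(g\circ h)=f^{-1}g\circ f^{-1}h$. It follows that $\langle g_1,\dots,g_r\rangle=\{f^{-1}g\,;\ g\in G\}$, and Lemma 2 gives the first two of the equalities

$$\mathcal C=\bigcup_{g\in G}g_\star,\qquad \mathcal K=\bigcup_{g\in G}(f^{-1}g)_\star,\qquad \mathcal P=\bigcup_{g\in G}(g\cap L)_\star , \tag{5}$$

where $g\cap L$ is taken componentwise. The third follows from the first: by (4), for $K\subseteq L$ the condition $K_g\subseteq KU\subseteq S_g$ is equivalent to $K_g\cap L\subseteq K\subseteq S_g\cap L$.

If $(ij|K)\in g_\star$ and $ij\subseteq L$ then $(ij|K\cap L)\in(g\cap L)_\star$. So $\mathcal P$ is pure by (5). As $f^{-1}(g\cap L)=f^{-1}g$, (5) also gives $\mathcal K\subseteq\mathcal P^f$.

For the reverse inclusion, let $h=(I,J|K)$ hold in $\mathcal P$. That $f^{-1}h$ holds in $\mathcal K$ is shown by induction on $|IJ|$. It is trivial if $I$ or $J$ is empty. If both are singletons then $h\preceq g\cap L$ for some $g\in G$, whence $f^{-1}h\preceq f^{-1}g$ and (5) applies. Otherwise, up to transposition, $J$ splits into nonempty parts $J'$ and $J''$. The triples $(I,J'|K)$ and $(I,J''|J'K)$ are dominated by $h$, so their preimages hold in $\mathcal K$ by induction. Lemma 1 completes the step. $\square$

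*Remark 1.* The map $f$, the canonical semigraphoid and the minor are those chosen in [5]. The invariant (4) and Lemma 2 replace the supporting results used there, namely Proposition 5, Corollary 1 and Lemmas 2, 6 and 7.

## 5. Subspaces from labelled paths

Let $F$ be any field. For a family $D=(D_n)_{n\in N}$ of subspaces of a finite-dimensional space over $F$, write $D_K=\sum_{n\in K}D_n$ and

$$[D]=\{(ij|K)\in\mathcal R(N)\,;\ D_{iK}\cap D_{jK}=D_K\}.$$

The defining condition is equivalent to $D_i\cap D_{jK}\subseteq D_K$. The sets $[D]$ are called *linear* over $F$. The next facts are well known, see [4].

**Lemma 3.** *Each $[D]$ is a semigraphoid. The semigraphoids over $N$ that are linear over $F$ include $\mathcal R(N)$ and are closed under intersection.*

*Proof.* The set $[D]$ consists of the zeros of the nonnegative function

$$\Delta(ij|K)=\dim D_{iK}+\dim D_{jK}-\dim D_{ijK}-\dim D_K .$$

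The sum $\Delta(ik|L)+\Delta(ij|kL)$ is symmetric in $j$ and $k$, which gives (1). Zero subspaces represent $\mathcal R(N)$. The family $(D_n\oplus D'_n)_{n\in N}$ represents $[D]\cap[D']$, because $\Delta$ is additive under such sums. $\square$

**Definition 3.** A *path* for a couple $(ij|K)$ is an alternating sequence of labelled vertices and edges, written

$$[V_0]\ b_1\ [V_1]\ \dots\ b_m\ [V_m],\qquad m\geqslant0 .$$

The $p$-th vertex has a set of labels $V_p\subseteq N-K$, where $i\in V_0$ and $j\in V_m$. The $p$-th edge has a single label $b_p\in ijK$. Labels may be repeated.

Let $e_0,\dots,e_m$ be the standard basis of $F^{m+1}$. Give the $p$-th vertex the vector $e_p$ and the $p$-th edge the vector $e_p-e_{p-1}$. The *family of the path* is $D=(D_n)_{n\in N}$ where $D_n$ is spanned by the vectors of all vertices and edges labelled by $n$. Thus $D_n=\{0\}$ if $n$ is not a label.

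Let $g$ be a triple. A vertex *blocks* $g$ if it has a label in $K_g$, and an edge *blocks* $g$ if its label is outside $S_g$. The *runs* of $g$ are the maximal segments of the sequence that contain no blocking term; a run may begin or end with an edge. Finally, $g$ *cuts* a set if this set meets both $I_g$ and $J_g$. A singleton is never cut.

**Lemma 4.** *The family $D$ of a path for $(ij|K)$ satisfies $(ij|K)\notin[D]$. If a triple $g$ cuts the label set of none of its runs then $g$ holds in $[D]$.*

*Proof.* Let $v\in D_i$ be the sum of $e_0$ and the vectors of the edges labelled by $i$. Then $v$ equals $e_m$ minus the vectors of the other edges, so $v\in D_{jK}$. The coordinates of $v$ sum to $1$, whereas $D_K$ is spanned by vectors of edges, whose coordinates sum to $0$. Thus $v\notin D_K$, and $(ij|K)\notin[D]$.

For the second assertion, identify vertices with their vectors. Let $E_0$ be spanned by the blocking vertices, $E_1$ by $E_0$ and the vertices of the runs that have a label in $I_g$, and $E_2$ by $E_0$ and the vertices of the other runs. Then $E_1\cap E_2=E_0\subseteq D_{K_g}$. Each end of a nonblocking edge either blocks or lies in the run of that edge. So all vectors of a run, including those of its edges, lie in $E_1$ if the run has a label in $I_g$, and in $E_2$ otherwise.

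Let $(kl|L)\in g_\star$ with $k\in I_g$ and $l\in J_g$. Edges labelled in $klL\subseteq S_g$ do not block, and no run has labels in both $I_g$ and $J_g$. Therefore $D_k\subseteq E_1$, $D_l\subseteq E_2$, and $D_L$ is spanned by vectors from $E_1\cup E_2$. Any $x\in D_k\cap D_{lL}$ can thus be written as $y+z_1+z_2$ with $y\in D_l$ and $z_s\in D_L\cap E_s$. Now $x-z_1=y+z_2$ lies in $E_1\cap E_2\subseteq D_L$. Hence $x\in D_L$, and $(kl|L)\in[D]$. $\square$

## 6. Linear and probabilistic representations

**Theorem 2** (Matúš). *For any field $F$, a semigraphoid with at most two generators is linear over $F$.*

*Proof.* Let $\mathcal L$ be generated by the triples $g_t=(I_t,J_t|K_t)$ with supports $S_t$, $t=1,2$. Missing generators are taken to be $(\emptyset,\emptyset|\emptyset)$. A *witness* against a couple is a family $D$ over $F$ such that $g_1$ and $g_2$ hold in $[D]$, so that $\mathcal L\subseteq[D]$, while the couple is not in $[D]$. If every couple outside $\mathcal L$ has a witness then $\mathcal L$ is the intersection of the corresponding sets $[D]$, and is linear by Lemma 3. So fix a couple $(ij|K)$ without a witness. It is to be shown that $(ij|K)\in\mathcal L$.

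Put

$$A_t=K_t-K,\qquad B_t=ijK-S_t,\qquad t=1,2 .$$

On a path for $(ij|K)$, a vertex blocks $g_t$ if and only if it has a label in $A_t$, and an edge blocks $g_t$ if and only if its label is in $B_t$. By Lemma 4, on every such path some generator cuts the label set of one of its runs. Three facts are needed.

(a) *Some generator cuts $ij$.* Otherwise the one-vertex path $[ij]$ gives a witness.

(b) *$A_1$ or $A_2$ is empty.* Otherwise the one-vertex path $[N-K]$ blocks both generators and gives a witness.

(c) *$B_1$ or $B_2$ is empty.* Take a circuit of vectors $d_n$, $n\in ijK$, that is, vectors with sum zero whose proper subfamilies are linearly independent. Let $D_n$ be spanned by $d_n$ for $n\in ijK$, and be zero for the other $n$. Since $d_i$ is in $D_{jK}$ but not in $D_K$, one has $(ij|K)\notin[D]$. If $B_t\ne\emptyset$ then the vectors $d_n$ with $n\in S_t$ are independent, so $g_t$ holds in $[D]$. This cannot happen for both $t$.

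By (b) and (c), the generators can be numbered so that one of two cases occurs.

*Case 1: $A_2=B_2=\emptyset$.* Here $K_2\subseteq K$ and $ijK\subseteq S_2$, whence $ij\subseteq I_2J_2$. If $g_2$ cuts $ij$ then $(ij|K)\in(g_2)_\star\subseteq\mathcal L$. Otherwise $g_1$ cuts $ij$ by (a), and after transposing generators one can assume

$$i\in I_1,\qquad j\in J_1,\qquad ij\subseteq I_2 .$$

Write $A=A_1$, $B=B_1$ and $C=K-B$. The sets $ij$, $A$, $B$, $C$ are pairwise disjoint.

For $a\in A$, the path $[ija]$ has no runs of $g_1$, so $g_2$ cuts $ija$. For $b\in B$, the runs of $g_1$ on $[i]\,b\,[j]$ are $[i]$ and $[j]$, so $g_2$ cuts $ijb$. Thus $AB\subseteq J_2$, and consequently $K_2\subseteq C$. Also $K_1\subseteq AC\subseteq S_1$, by the definition of $A$ and $B$. Therefore

$$(i,A|C)\preceq g_2,\qquad (i,j|AC)\preceq g_1,\qquad (i,B|jAC)\preceq g_2 .$$

By Lemma 1, used twice, $(i,jAB|C)$ holds in $\mathcal L$. Since $K=BC$, this gives $(ij|K)\in\mathcal L$.

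*Case 2: $A_2=B_1=\emptyset$, while $A=A_1$ and $B=B_2$ are nonempty.* Here $K_2\subseteq K$ and $ijK\subseteq S_1$. An *obstacle* for $x\in ij$ is an element $a\in A$ such that $g_2$ does not cut $xa$, or an element $b\in B$ such that $g_1$ does not cut $xb$.

Suppose that both $i$ and $j$ have an obstacle. Choose a path from the table, in which $a,a'\in A$ and $b,b'\in B$. The element $b$ in the first row and the element $a$ in the last row are arbitrary.

| obstacles for $i$ and $j$ | path | runs of $g_1$ | runs of $g_2$ |
|:---:|:---:|:---:|:---:|
| $a,\ a'$ | $[ia]\ b\ [ja']$ | $b$ | $ia,\ \ ja'$ |
| $a,\ b'$ | $[ia]\ b'\ [j]$ | $jb'$ | $ia,\ \ j$ |
| $b,\ a'$ | $[i]\ b\ [ja']$ | $ib$ | $i,\ \ ja'$ |
| $b,\ b'$ | $[i]\ b\ [a]\ b'\ [j]$ | $ib,\ \ jb'$ | $i,\ \ a,\ \ j$ |

The vertices labelled by $a$ or $a'$ block $g_1$, and all edges block $g_2$. So the labels of each run lie within one of the listed sets, even when some of the elements coincide. No listed set is cut by the generator heading its column. The path thus gives a witness, a contradiction.

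By symmetry, one can assume that $i$ has no obstacle. As $A$ and $B$ are nonempty, this means, after transposing generators, that

$$i\in I_1\cap I_2,\qquad A\subseteq J_2,\qquad B\subseteq J_1 .$$

Let $C=K-B$. The set $B$ misses both $K_1$ and $K_2$, so $K_2\subseteq C\subseteq S_2$ and $K_1\subseteq AC\subseteq jAC\subseteq S_1$. The sets $i$, $A$, $B$, $C$ are pairwise disjoint. By (a), either $j\in J_1$, in which case $j\notin A$ and

$$(i,A|C)\preceq g_2,\qquad (i,jB|AC)\preceq g_1,$$

or $j\in J_2$, in which case $j\notin B$ and

$$(i,jA|C)\preceq g_2,\qquad (i,B|jAC)\preceq g_1 .$$

Either way $(i,jAB|C)$ holds in $\mathcal L$ by Lemma 1. Since $C\subseteq K\subseteq BC$, this gives $(ij|K)\in\mathcal L$. $\square$

*Remark 2.* Studený's theorem [9] on two generators follows by the usual passage from subspaces to random variables, cf. [4, Lemma 10]. Let $\mathcal L=[D]$ over the two-element field. Choose a linear functional on $D_N$ uniformly at random, and let $\xi_n$ be its restriction to $D_n$. The entropy of $(\xi_n)_{n\in K}$ is $\dim D_K$ bits. Hence $\Delta(ij|K)$ is the conditional mutual information of $\xi_i$ and $\xi_j$ given $(\xi_n)_{n\in K}$, and $\mathcal L$ consists exactly of the couples that are conditional independences of $\xi$.

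*Remark 3.* The plan of refuting each underivable statement by a small model and intersecting the models is that of [8, 9]. No novelty is claimed for the individual models either. One-vertex paths and circuits give the rank-one uniform semigraphoids with loops and their duals, and two-vertex paths are close to the parallel extensions of $U_{2,3}$, all of which are used in [5]. The blocking criterion of Lemma 4 is a linear relative of d-separation [6]. What the present proof adds is the selection of the models through the sets $A_t$ and $B_t$, which leaves only Cases 1 and 2.

*Remark 4.* It is known that Theorem 2 does not extend to three generators, see [7] and [8, Section 4]. The set $\{(12|3),(13|4),(14|2)\}$ satisfies (1) vacuously. It is not linear, because

$$\Delta(12|3)+\Delta(13|4)+\Delta(14|2)=\Delta(12|4)+\Delta(13|2)+\Delta(14|3)$$

for every family of subspaces.
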